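# A Short Convergence Proof for Dual ADMM Pruning, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective One-Shot Pruning (MOSP) selects two nested weight supports with a procedure called Dual ADMM. Its main theorem asserts that, if the reciprocal penalties $1/\rho_t$ are summable, the iterates converge and their increments and residuals are at most $C/\rho_t$. We give a short, self-contained proof for nondecreasing penalties, a condition that the original proof also uses. Convergence follows from two inequalities that hold for arbitrary pruning masks. The rate holds for all sufficiently large $t$ with an explicit constant, and for every $t$ with a constant that depends on the run. Two examples with three weights show that these qualifications cannot be removed. No constant determined by the data and $\sum_t 1/\rho_t$ works at every iteration, and without monotonicity the iterates can be unbounded. The theorem is therefore false in its literal form.

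## 1 Introduction

One-shot pruning compresses a large language model layer by layer, without retraining. ALPS [2] solves each layer's problem by the Alternating Direction Method of Multipliers (ADMM) with a growing penalty. MOSP, due to Chen et al. [1], couples two such iterations. A *primary* iteration selects a support, and a *core* iteration selects a smaller support inside it.

The main theoretical result of [1] is a convergence theorem for this pair. Its proof cites ALPS for the primary iteration and treats the core with two lemmas, one of which rests on a count of index sets. That count contains an error, and the error affects the statement. We cannot prove the statement literally as printed, because it is false. We prove a corrected statement by a shorter route and show that the corrections are needed.

Our contributions are the following.

- For nondecreasing penalties with summable reciprocals, we prove convergence in about a dozen lines. One argument covers both iterations and never asks which entries were pruned.
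- Under the same assumptions, we prove the $C/\rho_t$ bound for all large $t$, with an explicit $C$ depending only on the data and $\sum_t1/\rho_t$. The additional ingredient is that the primary support eventually stops changing. No nondegeneracy assumption is needed.
- We show by counterexample that such a constant cannot serve for every $t$, and that monotonicity cannot be dropped.

## 2 Background

### 2.1 Dual ADMM

Let $\widehat W\in\mathbb R^{c\times d}$ be the dense weights and $X$ the calibration activations. Put $H=X^\top X+\gamma I$ with $\gamma\ge0$. Fix $1\le k\le cd$ and $\alpha\in[0,1]$. The operator $P_k$ keeps $k$ entries of largest magnitude and zeroes the others, with ties broken arbitrarily.

Given penalties $\rho_t>0$, write $\eta_t=1/\rho_t$. The primary iteration starts from $W_0=D_0=\widehat W$ and $V_0=0$. Its step $t$ is

$$
\begin{aligned}
W_{t+1}&=(H+\rho_tI)^{-1}(H\widehat W-V_t+\rho_tD_t), & Z_{t+1}&=W_{t+1}+\eta_tV_t,\\
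D_{t+1}&=P_k(Z_{t+1}), & V_{t+1}&=V_t+\rho_t(W_{t+1}-D_{t+1}).
\end{aligned}\tag{1}
$$

Let $S_t=\operatorname{Supp}(D_t)$. The core variables $W^c,Z^c,D^c,V^c$ have the same initialization and updates, except that

$$D^c_{t+1}=P_{\alpha k}(Z^c_{t+1}\odot S_{t+1}).$$

Here $\odot\,S$ zeroes the entries outside $S$, and $\alpha k$ is rounded down.

Throughout, $\|\cdot\|$ is the Frobenius norm, $h=\|H\|_2$ and $\sigma=\sum_{t\ge1}\eta_t$. Square brackets select an entry or a set of entries. The quantity to be bounded is

$$\Delta_t=\max\big\{\|D_{t+1}-D_t\|,\ \|W_{t+1}-D_{t+1}\|,\ \|D^c_{t+1}-D^c_t\|,\ \|W^c_{t+1}-D^c_{t+1}\|\big\}.$$

Theorem 1 of [1] assumes $\sigma<\infty$. It asserts that $\Delta_t\le C/\rho_t$ with $C$ depending on $X$, $\widehat W$ and $\sigma$, and that $W_t,D_t$ and $W_t^c,D_t^c$ converge to common limits. It does not specify a range of $t$. Monotonicity of $\rho_t$ is absent from that statement, but it is a hypothesis of Lemma 2 in [1], and the penalty rule used there satisfies it.

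### 2.2 ADMM with Growing Penalties

The closest earlier result is the ALPS theorem [2], which treats the primary iteration. We take two ideas from its argument, as adapted in [1]: a product bound on the growth of the iterates, and the use of the previous iterate as a competitor in the projection.

Related guarantees cover transposable masks [3], sparse plus low-rank decompositions [4] and quantization [5]. The statement in [4] explicitly assumes nondecreasing penalties. Deriving Cauchy sequences from summable reciprocal penalties is an older idea; see [6] and the plug-and-play analyses [7, 8]. We know of no other proof for the nested iteration.

Our remaining tools are classical. The reflection in Lemma 1 comes from the Douglas–Rachford view of ADMM [9], and its telescoping sum is a deterministic form of the Robbins–Siegmund argument [10]. Lemma 2 uses a comparison of the kind found in asymptotic integration of difference equations [11]. None of these results is assumed below.

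## 3 Convergence of Dual ADMM

### 3.1 The Direct Extension of ALPS

The ALPS argument compares $D_{t+1}$ with $D_t$. This is legitimate because both have at most $k$ nonzero entries when $t\ge1$. Lemma 1 of [1] claims the resulting estimate for the core as well.

*Limitation.* The matrix $D_t^c$ need not be supported in $S_{t+1}$. The derivation of inequality (38) in [1] addresses this by noting that the positions outside $S_{t+1}$ hold the smallest entries of $Z_{t+1}$. It then applies this ordering to $Z^c_{t+1}$, which is a different matrix. A weight can be almost zero in the primary iteration and large in the core. When the primary iteration discards it, the core jumps.

### 3.2 Proposed Argument

#### 3.2.1 Two Decompositions of One Matrix

Put $G_t=H(\widehat W-W_{t+1})$. The $W$-update says that $G_t=V_t+\rho_t(W_{t+1}-D_t)$. Together with the $V$-update, this gives

$$Z_{t+1}=D_t+\eta_tG_t=D_{t+1}+\eta_tV_{t+1}.\tag{2}$$

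Substituting $W_{t+1}=D_t+\eta_t(G_t-V_t)$ into the definition of $G_t$ gives

$$G_t=(I+\eta_tH)^{-1}H(\widehat W-D_t+\eta_tV_t).\tag{3}$$

In particular, $G_0=0$ and $Z_1=\widehat W$. The differences in $\Delta_t$ are

$$D_{t+1}-D_t=\eta_t(G_t-V_{t+1}),\qquad W_{t+1}-D_{t+1}=\eta_t(V_{t+1}-V_t).\tag{4}$$

The same identities hold for the core.

In (2), $D_{t+1}$ is the kept part of $Z_{t+1}$ and $\eta_tV_{t+1}$ is the discarded part, so their supports are disjoint. Reversing the sign of one part therefore preserves the Frobenius norm, and the entrywise $\ell_1$ norms of the two parts add. The first fact gives boundedness and the second gives convergence.

**Convergence.** The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose that $(\rho_t)_{t\ge0}$ is positive and nondecreasing and that $\sigma<\infty$. Put $C=4h\|\widehat W\|e^{h\sigma}$.*

1. *There are matrices $\bar D$ and $\bar D^c$ such that $W_t,D_t\to\bar D$ and $W^c_t,D^c_t\to\bar D^c$.*
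2. *We have $\Delta_t\le C/\rho_t$ for all $t$ beyond a threshold that depends on the run. The two primary terms satisfy this bound for every $t\ge2$.*
3. *There is a finite $C'$, depending on the run, such that $\Delta_t\le C'/\rho_t$ for every $t\ge0$.*

#### 3.2.2 Other Sparsity Patterns

The proof of part 1 uses only that each $D$-update zeroes some entries of $Z$. Under the same assumptions on the penalties, it therefore also proves convergence of Stage 1 of the N:M variant in [1, Section 3.2.5].

## 4 Counterexamples

Both examples have $c=3$, $d=1$, $k=2$, $\alpha=1/2$ and $\gamma=0$. They are verified in Appendix B and play no part in the proof of Theorem 1.

**Dependence on the run.** The threshold in part 2 and the constant in part 3 cannot be bounded in terms of the data, $\sigma$ and $\rho_0$.

**Proposition 1.** *Let $X=(3,1,7)$, $\widehat W=(4,3,-2)^\top$, $\rho_0=1$ and $\rho_t=N(1+1/N)^t$ for $t\ge1$, so that $\sigma=1$. For every sufficiently large $N$, there is a step $T$ with*

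$$\rho_T\,\|D^c_{T+1}-D^c_T\|\ge N/4.$$

*Moreover, $T\to\infty$ as $N\to\infty$.*

**Monotonicity.** Summability alone does not even imply convergence.

**Proposition 2.** *There are $X$, $\widehat W$ and positive, non-monotone penalties with $\sigma<\infty$ for which $(D^c_t)$ is unbounded.*

## 5 Conclusion

For nondecreasing penalties with summable reciprocals, Dual ADMM converges because pruning splits a matrix into two parts with disjoint supports. The $C/\rho_t$ rate follows from one projection inequality once the primary support has settled.

*Limitations.* We give no estimate of when the support settles. Like the original theorem, ours does not assert that the limits are optimal.

## A Proof of Theorem 1

*Proof.* We use two lemmas, proved in A.1 and A.2 under the assumptions of the theorem.

**Lemma 1.** *In (1), let each $D_{t+1}$ be obtained from $Z_{t+1}$ by zeroing an arbitrary set of entries. Then $\|G_t\|\le C/2$ for all $t$, and $W_t$ and $D_t$ converge to a common limit.*

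**Lemma 2.** *The primary support $S_t$ is eventually constant.*

Lemma 1 applies to both iterations and gives part 1.

For part 2, note that $D_{t+1}$ is a nearest point to $Z_{t+1}$ among matrices with at most $k$ nonzero entries. For $t\ge1$, the matrix $D_t$ is a competitor, so (2) gives

$$\|V_{t+1}\|=\rho_t\|Z_{t+1}-D_{t+1}\|\le\rho_t\|Z_{t+1}-D_t\|=\|G_t\|\le C/2.\tag{5}$$

By (4), both primary terms are at most $C/\rho_t$ for $t\ge2$.

Likewise, $D^c_{t+1}$ is a nearest point to $Z^c_{t+1}$ among matrices supported in $S_{t+1}$ with at most $\alpha k$ nonzero entries. By Lemma 2, $D^c_t$ is a competitor for all large $t$. From then on, (5) holds for the core, and (4) completes part 2.

For part 3, enlarge $C$ to cover the finitely many remaining steps. ∎

### A.1 Proof of Lemma 1

*Proof.* For $t\ge1$, the matrices $D_t$ and $\eta_{t-1}V_t$ have disjoint supports and sum to $Z_t$. Since $\eta_t\le\eta_{t-1}$, we have $\|D_t-\eta_tV_t\|\le\|Z_t\|$. Put $a_t=\|\widehat W\|+\|Z_t\|$. Then (3) and (2) give

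$$\|G_t\|\le ha_t,\qquad a_{t+1}\le a_t+\eta_t\|G_t\|\le(1+h\eta_t)a_t.$$

As $a_1=2\|\widehat W\|$, it follows that $\|G_t\|\le2h\|\widehat W\|e^{h\sigma}=C/2$.

Taking entrywise $\ell_1$ norms in (2) gives

$$\|D_{t+1}\|_1+\eta_t\|V_{t+1}\|_1=\|Z_{t+1}\|_1\le\|D_t\|_1+\eta_t\|G_t\|_1.$$

Summing over $t$ shows that $\sum_t\eta_t\|V_{t+1}\|_1<\infty$. By (4), the increments of $D_t$ are summable, so $D_t$ converges. Also

$$\|W_{t+1}-D_{t+1}\|\le\eta_t\|V_{t+1}\|+\eta_{t-1}\|V_t\|\to0.\qquad∎$$

### A.2 Proof of Lemma 2

*Proof.* Let $A$ be the set of positions that lie in $S_t$ for all large $t$, and let $B$ be its complement. Each entry of $D_t[B]$ vanishes infinitely often, so $\bar D[B]=0$. We consider only large $t$, for which $A\subseteq S_t$.

If $|A|=k$, then $S_t=A$ and we are done. This covers every run whose limit has $k$ nonzero entries. Suppose now that $|A|<k$. For a matrix, write $|\cdot|$ for the largest magnitude of an entry. Implied constants do not depend on $t$.

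**Step 1: $G_t[B]$ eventually vanishes or has a limiting direction.** Put

$$\tau_t=\sum_{s\ge t}\eta_s,\qquad\varepsilon_t=\sum_{s\ge t}\eta_s|G_s[B]|.$$

Since $|A|<k$, a largest entry of $Z_{t+1}[B]$ is always kept. Hence

$$|D_{t+1}[B]|=|Z_{t+1}[B]|\ge|D_t[B]|-\eta_t|G_t[B]|.$$

Summing and using $\bar D[B]=0$ gives $|Z_t[B]|=|D_t[B]|\le\varepsilon_t$. Since $W_{t+1}=Z_{t+1}-\eta_tV_t$ and $\eta_t|V_t[B]|\le|Z_t[B]|$, we get $|W_{t+1}[B]|\le2\varepsilon_t$.

On $A$ nothing is discarded, so there $W_{t+1}=D_{t+1}=\bar D-\sum_{s>t}\eta_sG_s$. On $B$, the two sides of this formula are both $O(\varepsilon_t)$. With $\bar G=H(\widehat W-\bar D)$, it follows that

$$G_t=\bar G+H\sum_{s>t}\eta_sG_s+O(\varepsilon_t).\tag{6}$$

Without its error term, (6) is solved by

$$F_t=\prod_{s>t}(I+\eta_sH)\,\bar G=\sum_{j\ge0}\pi_j(t)H^j\bar G,$$

because $F_{t-1}-F_t=\eta_tHF_t$ and $F_t\to\bar G$. Here $\pi_j(t)$ is the $j$th elementary symmetric sum of $\eta_{t+1},\eta_{t+2},\dots$. It is positive and nonincreasing in $t$, and $\pi_{j+l}(t)\le\pi_j(t)\tau_t^l$.

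Take the least $j$ with $U:=(H^j\bar G)[B]\ne0$, and put $\phi_t=\pi_j(t)$. If there is no such $j$, put $U=0$ and $\phi_t=0$. In both cases $F_t[B]=\phi_t(U+o(1))$.

Let $\delta_t=\sup_{s\ge t}|G_s-F_s|$, which is finite by Lemma 1. Then $\varepsilon_t=O(\tau_t(\phi_t+\delta_t))$. Subtract the equation for $F_t$ from (6) and take suprema. Since $\tau_t$, $\phi_t$ and $\delta_t$ are nonincreasing, this gives $\delta_t=O(\tau_t(\phi_t+\delta_t))$. As $\tau_t\to0$, we conclude that $\delta_t=O(\tau_t\phi_t)$, and so

$$G_t[B]=\phi_t(U+o(1)).\tag{7}$$

If $U=0$, then $\varepsilon_t=0$ for large $t$, and hence $S_t=A$.

**Step 2: A limiting direction prevents changes of support.** Suppose that $U\ne0$, and let $J=\operatorname{Supp}(U)\subseteq B$. By (7), for large $t$ and $i\in J$, the entry $G_t[i]$ has the sign of $U[i]$ and exceeds in magnitude every entry of $G_t[B\setminus J]$.

Each $D_t[i]$ with $i\in J$ vanishes infinitely often. Once it has been reset, it can only be zero or have the sign of $U[i]$. Thus, for large $t$,

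$$|Z_{t+1}[i]|=|D_t[i]|+\eta_t|G_t[i]|\qquad(i\in J).\tag{8}$$

Put $m_t=|D_t[J]|$. If $S_{t+1}=S_t$, then (8) gives $m_{t+1}\ge m_t$.

If $S_{t+1}\ne S_t$, then either nothing is discarded or a new position enters the support. A new position lies in $B$. It either belongs to $J$ or, by (8), carries a smaller entry of $Z_{t+1}$ than every position in $J$. In each case a largest entry of $Z_{t+1}[J]$ is kept, so $m_{t+1}>m_t$.

Thus $m_t$ is eventually nondecreasing and increases strictly at each change of support. Since $m_t\ge0$ and $m_t\to0$, there are no late changes. ∎

**Remark.** The primary half of the theorem does not need monotonicity. Put $a_t=\|\widehat W\|+\|D_t\|+\eta_t\|V_t\|$. Then $\|G_t\|\le ha_t$ by (3). The inequality $\|V_{t+1}\|\le\|G_t\|$ in (5) gives $a_{t+1}\le(1+h\eta_t+h\eta_{t+1})a_t$ for $t\ge1$. So $G_t$ and $V_t$ are bounded, and (4) gives the rate and convergence, with a constant that also depends on $\rho_0$.

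## B Verification of the Counterexamples

Vectors are columns, and $e_1,e_2,e_3$ is the standard basis.

### B.1 Proof of Proposition 1

*Proof.* All implied constants are independent of $N$ and $t$. Step 0 gives $D_1=(4,3,0)$ and $D^c_1=(4,0,0)$. Let $T\ge1$, possibly infinite, be the first step after which the two supports are not $\{1,2\}$ and $\{1\}$.

For $1\le t\le T$, Lemma 1 and the argument for (5) give $G_t,V_t=O(1)$ in both iterations. Hence $G_t=H(\widehat W-D_t)+O(1/N)$.

Up to time $T$, each iteration is therefore an Euler scheme for $\dot D=H(\widehat W-D)$ restricted to its support. The steps are at most $1/N$, their total length is at most 1, and the slope error is $O(1/N)$. Solving the two linear equations, with $\theta=\sum_{1\le s<t}\eta_s$, gives

$$
\begin{aligned}
D_t&=\big(-\tfrac15+\tfrac{21}5e^{-10\theta},\ \tfrac85+\tfrac75e^{-10\theta},\ 0\big)+O(1/N),\\
D^c_t&=\big(\tfrac13+\tfrac{11}3e^{-9\theta},\ 0,\ 0\big)+O(1/N).
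\end{aligned}
$$

Suppose that $T=\infty$. Then $\theta\to1$, so $D_t[1]$ changes sign at some step. Since $G_t$ is a multiple of $(3,1,7)$, at that step

$$|Z_{t+1}[1]|<\eta_t|G_t[1]|=\tfrac37|Z_{t+1}[3]|.$$

Entry 1 could not have been kept in preference to entry 3. Hence $T$ is finite.

At step $T$, both iterations have $Z_{T+1}=D_T+O(1/N)$, so the primary iteration keeps entry 2. If entry 1 also stayed in its support, the core would keep entry 1, contrary to the choice of $T$. Thus $D^c_{T+1}[1]=0$, whereas $D^c_T[1]\ge1/4$ and $\rho_T\ge N$.

Finally, $D_t[1]$ has fallen from 4 to $O(1/N)$ in increments of size $O(1/N)$, so $T\to\infty$. ∎

This example also refutes inequality (27) in Lemma 1 of [1], whose right side is $O(1/N)$ at step $T$.

### B.2 Proof of Proposition 2

*Proof.* We alternate very short steps with longer ones, so that entry 2 repeatedly leaves and re-enters the primary support. Each return amplifies the core. Take

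$$H=\begin{pmatrix}3&4&1\\4&10&3\\1&3&1\end{pmatrix},\qquad\widehat W=(\omega,-1,2),\qquad\beta=\omega-1,$$

with $\omega\in(-1,0)$ chosen below. The matrix $H$ is positive definite, so it has the form $X^\top X$. Also $H(\widehat W-\beta e_1)=e_1$. The matrix in (3) is

$$K(\eta)=(I+\eta H)^{-1}H=\frac{1}{1+14\eta+17\eta^2+\eta^3}\begin{pmatrix}3+16\eta+\eta^2&4+\eta&1-2\eta\\4+\eta&10+15\eta+\eta^2&3+5\eta\\1-2\eta&3+5\eta&1+3\eta+\eta^2\end{pmatrix}.$$

Consider a step of length $b$ from a state $D$, $V=ve_2$. By (2), it produces $Z=(\beta-q,-x,0)$ exactly when

$$(\beta-q,-x,0)=D+b\,(1+3q+4y,\ 4q+10y,\ q+3y),\qquad y=x+bv.\tag{9}$$

Call a family of finite runs, indexed by small $x>0$, *ready* if the runs end with

$$D=(\beta-p,-x,0),\qquad V=0,\qquad D^c=\mu e_2,\qquad|\mu|\ge1,$$

where, as $x\to0$, $p$ tends to some $p_0>0$ and $\mu,V^c$ stay bounded.

**A first ready family.** Choose $\rho_0$ so that $(1+6\rho_0)|\omega|=913/12$, and take $\eta_1=6$. Then $D_1=(0,-1,2)$ and $Z_2=(-67.5,-6,7.5)$. Hence $D_2=(-67.5,0,7.5)$ and $V_2=-e_2$.

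For $\eta_2=b$ and $q=p$, the last two equations in (9) reduce to

$$2b(b-x)=30-x,\qquad p=3(b-x)-7.5/b,$$

and the first determines $\omega$. The solution with $b>0$ is continuous in $x$. At $x=0$ it is

$$b=\sqrt{15},\qquad p=\tfrac52\sqrt{15},\qquad\omega=\tfrac72\sqrt{15}-14\in(-1,0).$$

For the core, (2) and (3) give the following values in the limit $x\to0$, to one decimal place:

$$D_1^c=(0,0,2),\qquad Z_2^c=(-78.7,-158.0,-29.6),\qquad Z^c_3[1]=-20.2,\qquad Z^c_3[2]=-87.5.$$

Here $S_2=\{1,3\}$ and $S_3=\{1,2\}$, so the core keeps entry 1 and then entry 2. The family is ready.

**Extending a ready family.** Append steps of lengths $s$ and $b$. The first gives $Z=D+sg$, where

$$g=(I+sH)^{-1}(e_1+pHe_1+xHe_2).$$

Suppose that it discards entry 2, so that $V=ve_2$ with $sv=sg[2]-x$. By (9), the second step gives $(\beta-q,-x',0)$ provided that

$$
\begin{aligned}
p-q-sg[1]&=b(1+3q+4y), & -x'&=b(4q+10y),\\
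-sg[3]&=b(q+3y), & x&=s\big(g[2]-(y-x')/b\big).
\end{aligned}
$$

At $(p,x,x')=(p_0,0,0)$, a solution is $(s,b,q,y)=(0,p_0,0,0)$, with $g=(1+3p_0,4p_0,p_0)$. The Jacobian in the unknowns is block triangular and invertible. Indeed, the linearized fourth equation determines $s$, the second and third then determine $(q,y)$, and the first determines $b$. The implicit function theorem gives a continuous solution nearby.

For $x'=0$ and $x\downarrow0$, the equations give

$$s\sim\frac{x}{4p_0}>0,\qquad q=\frac{5sg[3]}{b}>0,\qquad v=\frac yb\to0.$$

Thus $|Z[2]|=s|v|<sg[3]=Z[3]$, while $|Z[1]|>1$. Entry 2 is indeed discarded. For fixed small $x$, these strict inequalities persist for small $x'>0$.

For the core, the first appended step gives $Z^c=\mu e_2+O(s)$. Entry 2 is forbidden, so the new state has $D^c=O(s)$ and $V^c=(\mu/s)e_2+O(1)$. By (2) and (3), the second step gives

$$Z^c=\frac{b^2\mu}{s}K(b)e_2+O(1),$$

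uniformly for small $x$ and $x'$. The primary support is now $\{1,2\}$, and the second entry of $K(b)e_2$ exceeds the first, which is positive. So the core keeps entry 2, whose magnitude can be made arbitrarily large by taking $x$ small.

Fixing such an $x$ and letting $x'$ vary gives a new ready family, with $q$ in the role of $p$.

**Iteration.** At the $n$th extension, choose $x$ so small that $s,q<2^{-n}$, $b<2p_0$ and the new $|\mu|$ exceeds $n$. Each choice fixes the run up to the two appended steps, and the first also fixes $\omega$. We obtain a single infinite run with summable step lengths and unbounded $D^c_t$. By Theorem 1, its penalties are not monotone. ∎
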